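# Variational Rejection Sampling and the Limits of Black-Box Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Bits-back coding turns the ELBO and the importance weighted bound into lossless code lengths. We show that, in the worst case, this cannot be done at equal cost for the resampled ELBO of variational rejection sampling. We determine the exact asymptotic minimax redundancy of block codes that evaluate the generative network, as a black box, at an average of $k$ distinct latent states per datapoint. The result concerns models on alphabets of large polynomial size in the block length. Their normalized importance weight has the same known, finitely supported, rational law at every datapoint, and the coder is given exact rejection thresholds. Unless the proposal is exact, the redundancy is of order $1/k$, whereas the gap of the resampled ELBO is of order $1/k^2$. The optimum is attained by rejecting samples from both the recognition model and the generative model, and the accepted latent state follows exactly the resampled distribution.

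## 1 INTRODUCTION

A variational bound usually has two meanings. It bounds the log-likelihood of a latent variable model, and its negative is the length of a code that can be run with that model. This holds for the ELBO (Hinton and van Camp, 1993; Townsend et al., 2019). It also holds for the $k$-sample importance weighted bound, at a cost of $k$ evaluations of the generative network (Ruan et al., 2021).

Variational rejection sampling (VRS; Grover et al., 2018) spends these evaluations differently. It passes proposals through a sigmoid accept-reject test and uses the ELBO of the accepted sample, called the R-ELBO. For a fixed finite model with positive weights, the importance weighted gap is $O(1/k)$, while the R-ELBO gap at $k$ expected proposals is $O(1/k^2)$. However, the R-ELBO contains the normalizing constant of the sampler, and it comes with no code.

In this work, we ask how short a code can be, given $k$ evaluations per datapoint. We answer this exactly, in the worst case over finite models with a prescribed rational law of the importance weight and with thresholds supplied to the coder. Our lower bound applies to arbitrary adaptive encoders and decoders. It shows that reaching the rate of the $k$-proposal R-ELBO takes $\Theta(k^2)$ evaluations whenever the proposal is not exact.

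The matching coder uses the sigmoid test of VRS, multiplied by a constant. It may also spend part of its budget on samples from the model that are unrelated to the datapoint being compressed. For inexact proposals, its asymptotic rate is strictly better than the importance weighted rate at every integer $k\ge2$. On some models its redundancy is close to zero while the R-ELBO and the importance weighted bound both have arbitrarily large gaps.

## 2 BACKGROUND

Let $p(x,z)=p(z)p(x|z)$ be a model on finite alphabets $\mathcal X\times\mathcal Z$, with recognition model $q(z|x)$. For a given $x$, we write $P$ for the posterior, $Q$ for $q(\cdot|x)$, and
$$w(x,z)=\frac{p(x,z)}{p(x)\,q(z|x)}$$
for the normalized importance weight. Lengths are in nats unless stated otherwise. The *redundancy* of a code is its expected length per datapoint minus the entropy of $p(x)$.

**Bits-back coding.** The encoder uses part of an existing message as the randomness for drawing $z\sim Q$, and then describes $(x,z)$ under $p$. The decoder can restore the borrowed bits, so the asymptotic redundancy is the average of $\mathrm{KL}(Q\|P)$. Ruan et al. (2021) apply this idea on extended latent spaces, and theirs is the closest earlier work. Their $k$-particle importance sampling coder has redundancy
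$$\Delta_k^{\rm IW}=-\mathbb E\log\frac{w_1+\dots+w_k}{k},$$
the gap of the bound of Burda et al. (2016). For a fixed finite law of positive weights, this is asymptotic to $\mathrm{Var}_Q(w)/(2k)$ (Domke and Sheldon, 2018). Flamich and Hill (2026) combine bits-back coding with rejection sampling for the different task of channel simulation.

**Rejection in the generative model.** Bauer and Mnih (2019) apply a learned accept-reject step to the prior. Lawson et al. (2019) bound the likelihood of such models by treating the rejected samples as auxiliary variables. Our coder combines this idea with VRS and extended-space bits-back coding. Its new ingredient is the pair of acceptance functions that makes it optimal among all codes.

**Lower bounds.** Goldberg and Sipser (1991) and Wee (2004) construct oracles relative to which some sources of low entropy cannot be compressed efficiently. We know of no earlier lower bound that relates redundancy to the number of evaluations and the quality of a recognition model. Our proof combines a counting argument with the change of measure familiar from sequential analysis (Lai and Robbins, 1985).

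### 2.1 Variational rejection sampling

At threshold $T$, VRS accepts a proposal with probability $w/(w+c)$, where $c=e^{-T}/p(x)$. The accepted sample has the *resampled distribution*
$$R_c(z)\propto q(z|x)\,\frac{w}{w+c},$$
with limiting cases $R_0=Q$ and $R_\infty=P$. The R-ELBO is $\log p(x)-\mathrm{KL}(R_c\|P)$. Grover et al. prove that its gap decreases as $c$ grows, and Jankowiak and Phan (2023) bound the gap by $O(e^T)$ under a moment condition.

## 3 THE BLACK-BOX CODING FRAMEWORK

### 3.1 Models and codes

The gaps above depend on a model only through the law of its weight, so we group models by this law. Let $\mu$ be a finitely supported law on $(0,\infty)$ with mean one. We call it *rational* if its atoms and their masses are rational. The class $\mathcal M(\mu)$ consists of all finite models in which $w(x,z)\sim\mu$ under $z\sim q(\cdot|x)$, for every $x$ with $p(x)>0$. Unmarked expectations of functions of $w$ are taken under $\mu$.

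A code maps $N$ independent datapoints from $p(x)$ to a binary string, from which a decoder recovers them with probability one. Both parties know $\mu$, the alphabets and the prior, and they share a random seed. They learn the rest of the model through two kinds of call:

- A *generative call* at $z$ returns the whole distribution $p(\cdot|z)$.
- A *recognition call* at $x$ returns $p(x)$ and, if $p(x)>0$, the whole distribution $q(\cdot|x)$.

Revealing $p(x)$ amounts to supplying the per-datapoint threshold of VRS. Indeed, on $\mathcal M(\mu)$ the quantile threshold of Grover et al. equals $-\log p(x)$ plus a known constant. This extra information strengthens our lower bound. For our coder it is an assumption, which the importance sampling coder does not need.

A *$k$-call code* is one whose encoder and decoder together make, in expectation and on every model in the class, generative calls at no more than $kN$ distinct points and recognition calls at no more than $N^2$ distinct points. All other computation is free.

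We count distinct points because a bits-back decoder repeats the evaluations of its encoder. The $k$-particle importance sampling coder is thus a $k$-call code. If the two parties instead have separate budgets $k_e$ and $k_d$, our lower bound applies with $k=k_e+k_d$.

### 3.2 The optimal redundancy

For real $n\ge1$ and $s\ge0$, let $c\ge0$ solve
$$(n-sc)\,\mathbb E\frac{w}{w+c}=1.\tag{1}$$
The left side starts at $n$, decreases strictly while it is positive, and eventually falls below one. So the solution exists, is unique, and satisfies $sc<n$. Define
$$F(n,s)=\mathbb E\Big[(n+sw)\log\frac{n+sw}{w+c}\Big]+(n-1)\log\frac{c}{n-1}-(s+1)\log(s+1),\tag{2}$$
where the middle term is zero if $n=1$. For $k\ge1$, set
$$\rho(k)=\min_{1\le n\le k}F(n,k-n).$$
In the coder of Section 4, $n$ is the expected number of proposals and $s$ is the expected number of samples from the model.

**Theorem 1.** *Let $\mu$ be rational, $k\ge1$ and $\varepsilon>0$. For every sufficiently large $N$, there are alphabets of size at most $N^{50}$ with the following property. Every $k$-call code for the models in $\mathcal M(\mu)$ with these alphabets and a uniform prior has redundancy at least $\rho(k)-\varepsilon$ on one of them.*

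The proof hides the model in a sparse random bipartite graph. It then changes the degree distribution so that the same latent states serve more datapoints, which therefore need longer descriptions. A code can be short on the first graph only to the extent that its calls distinguish the two graphs.

The next result gives the size of $\rho(k)$. Let $\tau=\frac12\mathbb E|w-1|$ be the total variation distance between $Q$ and $P$, and let $\beta=\tau/(1-\tau)$.

**Theorem 2.** *Suppose $\mu$ is not a point mass.*

*(a) For all $k\ge1$, $\rho(k)\ge2\tau^2/k$. For $k\ge2\max(1,\beta)$, $\rho(k)\le4\beta/k$.*

*(b) For every integer $k\ge2$, $\rho(k)\le F(k,0)<\Delta_k^{\rm IW}$.*

*(c) The leading constant is a minimum over the resampled distributions:*
$$\lim_{k\to\infty}k\,\rho(k)=\min_{0\le c\le\infty}\ \mathbb E_{R_c}\big[\cosh(\log w)-1\big].$$

The choice $c=\infty$ in (c) gives the importance weighted constant $\mathrm{Var}_Q(w)/2$. The minimum is half the asymptotic variance of the optimal bridge sampling estimator of a log normalizing constant, with the best division of samples between $Q$ and $P$ (Bennett, 1976; Meng and Wong, 1996).

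### 3.3 The R-ELBO as a code length

When $s=0$, Eq. (1) says that VRS accepts with probability $1/n$. Let $\bar R_c$ be the law of a rejected proposal. Then $dR_c/dP=n/(w+c)$, $d\bar R_c/dQ=nc/((n-1)(w+c))$, and $R_c+(n-1)\bar R_c=nQ$. Substituting into Eq. (2) gives
$$F(n,0)=\mathrm{KL}(R_c\|P)+(n-1)\,\mathrm{KL}(\bar R_c\|Q).$$
The first term is the R-ELBO gap. The second is a charge for the rejected samples, which the R-ELBO omits.

As $n\to\infty$, we have $c\sim n$ and $dR_c/dP=1-(w-\mathbb E_Pw)/c+O(c^{-2})$. The first term is therefore asymptotic to $\mathrm{Var}_P(w)/(2n^2)$, and Theorem 2(a) gives the following.

**Corollary 1.** *If $\mu$ is not a point mass, the least budget $k$ at which $\rho(k)$ is at most the gap of the R-ELBO with $n$ expected proposals is $\Theta(n^2)$, with constants depending on $\mu$.*

## 4 CODING ALGORITHM

### 4.1 Two-sided rejection

Fix $n$ and $s$, take $c$ from Eq. (1), and define
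$$a(w)=\Big(1-\frac{sc}{n}\Big)\frac{w}{w+c},\qquad b(w)=\frac{n-sc}{n+sw}.$$
Both functions take values in $(0,1]$, and $\mathbb Ea=1/n$. Let $\pi_t(j)=t^j/(1+t)^{j+1}$, $j\ge0$, be the geometric law with mean $t$.

> **Algorithm 1: Forward sampler, given $x$**
> 1. Draw $z_1,z_2,\dots$ from $q(\cdot|x)$, accepting each with probability $a(w(x,z_i))$. Stop at the first acceptance, $z_K$.
> 2. Draw $J\sim\pi_s$, and then $J$ independent pairs $(z_j',x_j')$ from the model.
> 3. Output the record $u=\big(z_1,\dots,z_K,(z'_j,x'_j)_{j\le J}\big)$.

> **Algorithm 2: Reverse sampler**
> 1. Draw pairs from the model, accepting each with probability $b$ of its weight, until one is accepted. Call the rejected pairs $(z_j',x_j')_{j\le J}$ and the accepted pair $(z,x)$.
> 2. Draw $K-1\sim\pi_{n-1}$, and then $z_1,\dots,z_{K-1}$ from $q(\cdot|x)$. Set $z_K=z$.
> 3. Output $x$ and the record $u$.

The encoder runs Algorithm 1 on borrowed message bits and describes $(x,u)$ with an arithmetic code for Algorithm 2. The decoder reads this description and returns the borrowed bits. Since $a$ is a constant multiple of the VRS test, $z_K$ has law $R_c$.

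### 4.2 Redundancy of the coder

**Theorem 3.** *Let $k=n+s$ and $N\ge k$. There is a $k$-call code based on Algorithms 1 and 2 whose redundancy on every model in $\mathcal M(\mu)$ is at most*
$$F(n,s)+C_k\,\frac{\log(2|\mathcal X||\mathcal Z|)}{\sqrt N},$$
*where $C_k$ depends only on $k$.*

Theorems 1 and 3 together identify the optimum.

**Corollary 2.** *Let $\mu$ be rational and $k\ge1$. The minimax redundancy of $k$-call codes, over models in $\mathcal M(\mu)$ with alphabets of size at most $N^{50}$, converges to $\rho(k)$ as $N\to\infty$. The same holds for any larger size limit that is $e^{o(\sqrt N)}$.*

In particular, $\rho(1)=\mathrm{KL}(Q\|P)$, so ordinary bits-back coding is optimal with one call.

The coder does not need a common weight law. Suppose that $w$ has a law $\mu_x$ on $(0,\infty)$ with mean one, and that recognition calls also return the corresponding root $c(x)$ of Eq. (1). The same proof then gives Theorem 3 with $F(n,s)$ averaged over $x\sim p$.

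## 5 EVALUATION

We compare the rates analytically on two families of weight laws.

### 5.1 A proposal that misses posterior mass

Let $W\ge2$. Let $w=1/W$ with probability $1-\delta$, and choose the other atom so that $\mathbb Ew=1$. Then $\beta\le W-1$, so
$$\rho(k)\le4(W-1)/k\qquad\text{for all }k\ge2W\text{ and all }\delta\in(0,1).$$

A rule that inspects $k$ proposals on average and outputs one of them returns the large weight with probability at most $k\delta$. The posterior gives the small weight probability less than $1/W$. By data processing, the KL divergence from the output law to $P$ is at least $\log W-o(1)$ as $\delta\to0$. This covers the R-ELBO with any acceptance function. Also $\Delta_k^{\rm IW}\to\log W$, because the large atom is at most $1/\delta$.

With $W=\sqrt k$ and small $\delta$, these gaps are at least about $\frac12\log k$, while $\rho(k)\le4/\sqrt k$. The R-ELBO can thus lie on either side of the optimal code length.

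### 5.2 A case that needs both tests

Let $w$ equal $1$, $W$ and $1/W$ with probabilities $\frac12$, $\frac1{2(W+1)}$ and $\frac W{2(W+1)}$. In Theorem 2(c), the endpoints $c=\infty$ and $c=0$ correspond to rejecting only proposals and only model samples. Both give the constant $(W-1)^2/(4W)$, as does importance weighting.

An even division of the budget corresponds to $c=1$. Its constant is $2\big(1/\mathbb E[2w/(1+w)]-1\big)$, which is at most $2$ for every $W$.

## 6 CONCLUSION

For finite models with a prescribed rational weight law and supplied thresholds, we found the exact asymptotic worst-case trade-off between redundancy and evaluations of the generative network. The resampled distribution of Grover et al. is the latent distribution of an optimal code, although the R-ELBO is not that code's length.

The lower bound concerns black-box access, so it leaves room for coders that exploit factorization or smoothness. When the encoder and decoder each have a separate budget $k$, our results place the optimum between $\rho(2k)$ and $\rho(k)$. We leave its exact value open, along with the optimum when thresholds must be estimated.

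## Appendix

## A Proofs of theoretical results

For a finitely supported law $\nu$ on $(0,\infty)$, let $m_\nu$ be its mean and let $\hat\nu(w)=w\nu(w)/m_\nu$. Thus $\hat\mu$ is the law of the weight under $P$, and we write $\hat{\mathbb E}h=\mathbb E[wh]$.

We use the Gibbs inequality: for probability laws $\alpha$ and $\gamma$,
$$\mathbb E_\alpha\varphi\le\mathrm{KL}(\alpha\|\gamma)+\log\mathbb E_\gamma e^\varphi,$$
with equality only if $d\alpha/d\gamma\propto e^\varphi$.

### A.1 Theorem 1

We first need a dual form of $\rho$. For a real function $h$ on the support of $\mu$, $0\le n\le k$ and $s=k-n$, put
$$\Phi_n(h)=n\,\mathbb Eh+s\,\hat{\mathbb E}h-(s+1)\log\hat{\mathbb E}e^h,\qquad\Psi_n(h)=\Phi_n(h)-(n-1)\log\mathbb Ee^h.$$
Let $\kappa(\nu)=\max\{\mathrm{KL}(\mu\|\nu),\mathrm{KL}(\hat\mu\|\hat\nu)\}$.

**Lemma 1.** *(i) For $n\ge1$, $F(n,s)=\max_h\Psi_n(h)$, and the maximum is attained at $h^*=\log\frac{n+sw}{w+c}$.*

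*(ii) If $\mu$ is rational and $\varepsilon>0$, there is a finitely supported rational law $\nu$ on $(0,\infty)$ such that $-\log m_\nu-k\kappa(\nu)>\rho(k)-\varepsilon$.*

*Proof.* (i) We have $we^{h^*}=sw+(n-sc)w/(w+c)$, so Eq. (1) gives $\hat{\mathbb E}e^{h^*}=s+1$. Taking expectations in $(w+c)e^{h^*}=n+sw$ then gives $c\,\mathbb Ee^{h^*}=n-1$. At $h^*$, the derivative of $\Psi_n$ with respect to $h(w)$ is therefore
$$\mu(w)\big[n+sw-we^{h^*}-ce^{h^*}\big]=0.$$
Since $\Psi_n$ is concave, $h^*$ is a maximizer. Its value is Eq. (2).

(ii) Let $\mathcal H$ be the convex set $\{h:\mathbb Ee^h\le1\}$. For a constant $t$, we have $\Phi_n(h+t)=\Phi_n(h)+(n-1)t$. Hence $\sup_{\mathcal H}\Phi_n$ is infinite for $n<1$ and equals $\max\Psi_n$ for $n\ge1$.

The function $\Phi_n(h)$ is continuous, concave in $h$, and affine in $n$ on the compact interval $[0,k]$. The minimax theorem (Sion, 1958) gives
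$$\rho(k)=\sup_{h\in\mathcal H}\min_{0\le n\le k}\Phi_n(h)=\sup_{h\in\mathcal H}\Big[-\log\hat{\mathbb E}e^h-k\max\big\{-\mathbb Eh,\ \log\hat{\mathbb E}e^h-\hat{\mathbb E}h\big\}\Big].$$

Take a nearly optimal $h$. Give each atom $w$ of $\mu$ a rational mass $\nu(w)$ slightly below $\mu(w)e^{h(w)}$, and put the remaining mass on a new rational atom near zero. As these approximations improve, $m_\nu\to\hat{\mathbb E}e^h$, and the two divergences in $\kappa(\nu)$ tend to the two terms in the maximum. ∎

Fix such a $\nu$. Constants in $O(\cdot)$ may now depend on $\mu$, $\nu$ and $k$. Set
$$B=AN^7,\qquad M=AN^{21},\qquad|\mathcal Z|=M,\qquad|\mathcal X|=M^2,$$
where the integer $A$ is chosen to make all the counts below integers for both $\mu$ and $\nu$. The alphabets have size at most $N^{50}$ for large $N$. The following constructions and Lemma 2 also apply with $\mu$ in place of $\nu$.

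**The graph oracle $\mathcal G_\nu$.** For each atom $w$, take $M\hat\nu(w)$ latent vertices of *type* $w$, each with $B/w$ half-edges of that type. Take $M/m_\nu$ data vertices, each with $B\nu(w)$ half-edges of every type $w$. Both sides have $MB\nu(w)/m_\nu$ half-edges of type $w$, and we match them uniformly at random. Multiple edges are allowed. Label the latent vertices by a uniform bijection to $\mathcal Z$, and the data vertices by a uniform injection into $\mathcal X$.

A call at a vertex returns the uniform distribution on its neighbors, counted with multiplicity. A recognition call also returns the number $1/M$ at a data vertex, and it returns $0$ at any other label. The input consists of $N$ independent uniform data vertices.

Every realization of $\mathcal G_\mu$, with the uniform prior, is a model in $\mathcal M(\mu)$. Indeed, a data vertex has probability
$$p(x)=\sum_wB\mu(w)\cdot\frac1M\cdot\frac wB=\frac1M.$$
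If $j\ge1$ edges join $x$ to a latent vertex $z$ of type $w$, then $p(x|z)=jw/B$ and $q(z|x)=j/B$, so the weight is $w$. For $\nu$, the reported number $1/M$ may be false. We will not assume that the code works on $\mathcal G_\nu$.

**The tree oracle $\mathcal T_\nu$.** This oracle makes up its answers as it goes and answers repeated calls from memory. The *transcript* consists of the input, the calls and the answers. A *fresh* label is uniform among the labels not yet in the transcript. A label is *listed* if it occurs in the input or in an earlier answer. If it first appeared in an answer, its *parent* is the point at which that call was made.

- The input consists of $N$ fresh data labels.
- A recognition call at an unlisted label returns $0$. At a listed label, it returns $1/M$ and the uniform distribution on $B$ latent labels: the parent, if there is one, and fresh labels for the rest.
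- A generative call draws $w\sim\nu$ if its label is listed and $w\sim\hat\nu$ otherwise. It returns the uniform distribution on $B/w$ data labels: the parent, if there is one, and fresh labels for the rest.

**Lemma 2.** *For any algorithm making at most $N^3$ distinct calls, every transcript has probability under $\mathcal G_\nu$ at least $1-O(1/N)$ times its probability under $\mathcal T_\nu$.*

*Proof.* Generate the graph as it is explored. A call matches the free half-edges of its vertex one at a time, and newly reached vertices receive fresh labels. A generative call at an unlisted label first assigns that label to a uniform undiscovered latent vertex. At most $U=O(N^3B)=O(N^{10})$ vertices are discovered, and at most $U$ half-edges are matched.

Say that a *collision* occurs if an input or a half-edge lands on a discovered vertex, or if a recognition call at an unlisted label finds a data vertex. An input or half-edge chooses among $\Omega(M)$ eligible vertices. These all started with the same number of half-edges of the relevant type, so a discovered vertex is no more likely to be chosen than an undiscovered one. An unlisted data label belongs to a vertex with probability $O(1/M)$. Each step thus collides with conditional probability $O(U/M)$, whatever the history.

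Consider the modified process in which each step is conditioned not to collide. Every history of this process has probability under $\mathcal G_\nu$ at least $1-O(U^2/M)=1-O(1/N)$ times its modified probability.

The transcript of the modified process differs from that of $\mathcal T_\nu$ only in how types are drawn. Fresh labels are assigned without regard to type. So, given the transcript, the types of the uncalled neighbors of a called data vertex form a uniform arrangement of its remaining types. At most $N^3$ of its $B$ types have been revealed. A listed latent vertex therefore has type $w$ with conditional probability at least $\nu(w)-N^3/B$. An unlisted one has type $w$ with conditional probability at least $\hat\nu(w)-U/M$.

Over $N^3$ calls, these bounds lose a further factor $1-O(N^6/B+N^3U/M)=1-O(1/N)$. ∎

*Proof of Theorem 1.* Run the encoder and then the decoder as one algorithm, and stop it if it attempts more than $N^3$ distinct calls. Let $G$ be the event that it finishes and reproduces its input. Let $\ell$ be the message length in nats, and put
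$$V=M/m_\nu,\qquad\varphi=(N\log V-\ell)_+\,\mathbf 1_G.$$
Then $\varphi$ is a function of the seed and the transcript, and $0\le\varphi\le N\log V=O(N\log N)$.

*Counting under $\nu$.* Fix the seed and a realization of $\mathcal G_\nu$. There are $V^N$ equally likely inputs, and those in $G$ have distinct messages. The messages of any one length contribute at most $1$ to $\sum e^{-\ell}$. Hence $\mathbb E_{\mathcal G_\nu}e^\varphi\le2+N\log_2V$. By Lemma 2,
$$\log\mathbb E_{\mathcal T_\nu}e^\varphi=O(\log N).$$

*Change of measure.* The oracles $\mathcal T_\mu$ and $\mathcal T_\nu$ differ only in the type drawn at each new generative call. Each such draw contributes at most $\kappa(\nu)$ to the KL divergence between them. By Lemma 2 and the budget, the expected number of these calls under $\mathcal T_\mu$ is at most $kN+O(1)$. The chain rule and the Gibbs inequality give
$$\mathbb E_{\mathcal T_\mu}\varphi\le kN\kappa(\nu)+O(\log N).$$

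*Return to the model.* By Lemma 2, the transcript laws under $\mathcal G_\mu$ and $\mathcal T_\mu$ are within $O(1/N)$ in total variation. So the last bound also holds under $\mathcal G_\mu$. There the code is lossless, and Markov's inequality gives $\Pr(G^c)\le(kN+N^2)/N^3$. The length of the unstopped code satisfies $N\log V-\ell\le\varphi+\mathbf 1_{G^c}N\log V$. Therefore
$$\frac1N\,\mathbb E_{\mathcal G_\mu}\ell-\log M\ \ge\ -\log m_\nu-k\kappa(\nu)-O\Big(\frac{\log N}{N}\Big).$$
Every realization of $\mathcal G_\mu$ has data entropy $\log M$, so the left side is the average redundancy. By Lemma 1(ii), it exceeds $\rho(k)-\varepsilon$ for large $N$, and so does the redundancy on some realization. ∎

### A.2 Theorem 2

*Proof.* Let $\psi(h)=\log\mathbb Ee^h-\mathbb Eh$, and define $\hat\psi$ in the same way using $\hat{\mathbb E}$. Lemma 1(i) reads
$$F(n,s)=\max_h\big[\mathbb Eh-\hat{\mathbb E}h-(s+1)\hat\psi(h)-(n-1)\psi(h)\big].\tag{3}$$

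(a) Take $h=t\,\mathbf 1\{w<1\}$. Hoeffding's lemma bounds both $\psi(h)$ and $\hat\psi(h)$ by $t^2/8$, so $F\ge t\tau-kt^2/8$. The choice $t=4\tau/k$ gives the lower bound.

For the upper bound, take $s+1=n-1=k/2$ and let $\omega=\min(\mu,\hat\mu)$, which has mass $1-\tau$. Define
$$\alpha_1=\hat\mu+\tfrac2k\big[\beta\omega-(\hat\mu-\mu)_+\big],\qquad\alpha_0=\mu+\tfrac2k\big[(\mu-\hat\mu)_+-\beta\omega\big].$$
These are probability laws when $k\ge2\max(1,\beta)$. They satisfy $\frac k2(\alpha_1-\hat\mu)+\frac k2(\alpha_0-\mu)=\mu-\hat\mu$.

The Gibbs inequality gives $\hat\psi(h)\ge\mathbb E_{\alpha_1}h-\hat{\mathbb E}h-\mathrm{KL}(\alpha_1\|\hat\mu)$, and likewise for $\psi$ and $\alpha_0$. In Eq. (3) the linear terms then cancel, leaving
$$F\le\tfrac k2\big[\mathrm{KL}(\alpha_1\|\hat\mu)+\mathrm{KL}(\alpha_0\|\mu)\big].$$
Bound each divergence by the $\chi^2$ divergence and drop the negative cross term. Each is then at most $\frac4{k^2}\big(\tau+\beta^2(1-\tau)\big)=4\beta/k^2$.

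(b) Take $s=0$ and $\nu\propto e^{h^*}\mu$. Then $F(k,0)=-\log m_\nu-k\,\mathrm{KL}(\mu\|\nu)$. Apply the Gibbs inequality to $\mu^{\otimes k}$, $\nu^{\otimes k}$ and $\varphi=\log\frac1k\sum_iw_i$. This gives $F(k,0)\le\Delta_k^{\rm IW}$.

Equality would require $\sum_iw_i\propto\prod_i(w_i+c)$. Take two distinct atoms $v,v'$ and fix $w_3,\dots,w_k$, with sum $t$. The product form would force $(2v+t)(2v'+t)=(v+v'+t)^2$, which is false.

(c) Put $\lambda=(s+1)/k\in[1/k,1]$ and $h=v/k$. Since Eq. (3) is invariant under constant shifts, we may assume $\mathbb Ev=0$. After multiplication by $k$, the objective in Eq. (3) converges to
$$\mathbb Ev-\hat{\mathbb E}v-\tfrac12\big[\lambda\,\mathrm{Var}_{\hat\mu}v+(1-\lambda)\,\mathrm{Var}_\mu v\big],$$
uniformly for $\lambda\in[0,1]$ and bounded $v$. The laws $\mu$ and $\hat\mu$ have the same finite support, so this limit is at most $-1$ on some sphere that does not depend on $\lambda$. The objectives are concave and vanish at zero. Their maxima therefore lie inside that sphere for large $k$, and they converge uniformly in $\lambda$.

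To find the limiting maximum, write $d=1-\lambda+\lambda w$, $\eta=\mathbb E[(w-1)^2/d]$ and $v_0=(1-w)/d$. The identity $1/d=1-\lambda(w-1)/d$ gives
$$\mathbb Ev_0=\lambda\eta,\qquad\hat{\mathbb E}v_0=-(1-\lambda)\eta,\qquad\mathbb E[w/d]=1-\lambda(1-\lambda)\eta.$$
The stationarity condition is $1-w=\lambda w(v-\hat{\mathbb E}v)+(1-\lambda)(v-\mathbb Ev)$. By these identities it is solved, up to a constant shift, by $v=v_0/\mathbb E[w/d]$. The maximum is
$$\frac{\eta}{2\,\mathbb E[w/d]}=\mathbb E_{R_c}\frac{(w-1)^2}{2w}=\mathbb E_{R_c}[\cosh(\log w)-1],\qquad c=\frac{1-\lambda}{\lambda}.$$
This is continuous in $\lambda\in[0,1]$, and minimizing over $\lambda$ proves the claim. ∎

### A.3 Theorem 3

*Proof.* Let $f(u|x)$ and $g(x,u)$ be the output probabilities of Algorithms 1 and 2. Both algorithms terminate almost surely, and $g>0$ whenever $p(x)f>0$.

*The ideal rate.* Write $w_i=w(x,z_i)$ and $w'_j=w(x'_j,z'_j)$. Cancelling common factors gives
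$$\frac{p(x)f(u|x)}{g(x,u)}=\prod_{i<K}\big(1-a(w_i)\big)\cdot\frac{a(w_K)}{w_Kb(w_K)}\cdot\prod_{j\le J}\frac1{1-b(w_j')}\cdot\frac{\pi_s(J)}{\pi_{n-1}(K-1)}.$$
With $h^*$ as in Lemma 1, the acceptance functions satisfy
$$1-a=\frac cn\,e^{h^*},\qquad\frac a{wb}=\frac1n\,e^{h^*},\qquad1-b=s\,e^{-h^*}.$$
Hence
$$\log\frac{p(x)f(u|x)}{g(x,u)}=\sum_{i\le K}h^*(w_i)+\sum_{j\le J}h^*(w_j')+(K-1)\log\frac c{n-1}-(J+1)\log(s+1).$$
If $n=1$, then $K=1$ and the third term is absent.

The $w_i$ are independent draws from $\mu$, and $K$ is a stopping time with mean $n$. The $w'_j$ have law $\hat\mu$ and are independent of $J$, which has mean $s$. By Wald's identity,
$$\mathbb E\log\frac{f(u|x)}{g(x,u)}=H+F(n,s),\tag{4}$$
where $H$ is the entropy of $p(x)$.

*The code.* Divide the data into at most $\lceil\sqrt N\rceil$ batches of size at most $\lceil\sqrt N\rceil$. Let $f_t$ and $g_t$ be the products of $f$ and $g$ over batch $t$. Implement the geometric draws by repeated coin flips, so that each sampler is a sequence of draws from finite alphabets. Subdividing $[0,1)$ at each draw assigns to the batch and its records a forward interval of length $f_t$ and a reverse interval of length $g_t$. All intervals are half-open.

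Start with the empty message $\sigma_0$. Encode batch $t$ as follows.

1. Extend $\sigma_{t-1}$ by infinitely many zeros, and add a fresh string of shared random bits modulo 2. Read the result as a number $\xi\in[0,1)$. It is uniform and independent of the data and of the earlier batches.
2. Choose the records whose forward interval contains $\xi$. They have exactly the law given by Algorithm 1.
3. Put $L_t=\lfloor-\log_2f_t\rfloor$. The forward interval meets at most two dyadic intervals of length $2^{-L_t}$. So the batch, its records and one extra bit determine the first $L_t$ bits of $\xi$.
4. Put $L'_t=\lceil-\log_2g_t\rceil+1$. The reverse interval contains a dyadic interval of length $2^{-L'_t}$. Let $\sigma_t$ consist of the $L_t'$ bits that name this interval, then the extra bit, then what remains of $\sigma_{t-1}$ after deleting its first $L_t$ bits.

The decoder extends $\sigma_t$ by zeros and reads it as a number, which lies in the reverse interval. Following the subdivisions of Algorithm 2 recovers the batch and its records. The decoder then computes $L_t$, $L_t'$ and the forward interval. From these and the extra bit, it restores the zero-extended $\sigma_{t-1}$. The code is therefore lossless.

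Both parties make generative calls only at the points $z_i$ and $z'_j$, whose expected number is $n+s=k$ per datapoint. They make recognition calls only at the points $x$ and $x'_j$, whose expected total is $(1+s)N\le N^2$.

*The length.* Let $D_t=L_t'+1-L_t$ and $S_t=D_1+\dots+D_t$. Then
$$\log_2(f_t/g_t)\le D_t\le\log_2(f_t/g_t)+4,\qquad|\sigma_t|=D_t+\max(|\sigma_{t-1}|,L_t).$$
By induction, the final message has
$$\sum_tD_t+\max_t(L_t-S_{t-1})$$
bits. By Eq. (4), the first term has expectation at most $N(H+F(n,s))/\log2+O(\sqrt N)$.

The batches are independent, and $\mathbb E2^{-D_t}\le\mathbb E[g_t/f_t]\le1$. So $2^{-S_t}$ is a nonnegative supermartingale. Its maximal inequality gives $\mathbb E\max_t(-S_{t-1})\le1/\log2$.

It remains to bound $\max_tL_t$. Let $\Lambda=\log(2|\mathcal X||\mathcal Z|)$. Conditionally on the past, the negative log-probability of one draw exceeds $\Lambda+y$ with probability at most $e^{-y}$. Its conditional second moment is thus $O(\Lambda^2)$. One datapoint uses $O(K+J)$ draws, and this number has exponential tails that depend only on $k$. By Minkowski's inequality, $-\log f$ has second moment $O_k(\Lambda^2)$.

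With $Y_t=-\log_2f_t$, independence across datapoints now gives
$$\mathbb E\max_tL_t\le\max_t\mathbb EY_t+\Big(\sum_t\mathrm{Var}\,Y_t\Big)^{1/2}=O_k(\Lambda\sqrt N).$$
Converting to nats and dividing by $N$ completes the proof. ∎
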